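\documentclass[11pt]{article}
\usepackage{amsthm, amsmath, amssymb, enumitem, times, hyperref}
\usepackage[margin=1in]{geometry}

\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\cN{\mathcal{N}}
\DeclareMathOperator\BP{BP}
\DeclareMathOperator\BOHT{BOHT}
\DeclareMathOperator\HSBM{HSBM}
\DeclareMathOperator\Pois{Pois}
\DeclareMathOperator\sech{sech}
\DeclareMathOperator\artanh{artanh}
\newcommand{\Cchi}{C_{\chi^2}}
\newcommand{\Cskl}{C_{\mathrm{SKL}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Tightness of the Kesten-Stigum threshold for hypergraph block models and hypertrees: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider weak recovery of two balanced communities in the $r$-uniform hypergraph stochastic block model. Gu and Pandey \cite{GP24} proved that if $r\le 6$ and the expected degree is large, then recovery is impossible at and below the Kesten-Stigum (KS) threshold. Their argument analyzes broadcasting on hypertrees through a Gaussian approximation, a computer-assisted integration, and a long expansion of belief propagation near its trivial fixed point.

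We give a short proof that needs none of these three steps. It consists of two non-asymptotic inequalities between the $\chi^2$-capacity and the symmetric Kullback-Leibler capacity, followed by the positivity of one quartic polynomial. The proof also gives more. The degree bound is explicit, the hypertree theorem holds for every offspring distribution with large finite mean, and the KS threshold is tight for assortative block models with $r\le 6$ at every degree. The last statement was open for $r=6$.
\end{abstract}

\section{Introduction} \label{sec:intro}

\subsection{Hypergraph stochastic block model}
The hypergraph stochastic block model (HSBM) describes a population with hidden communities whose members interact in groups. Fix an integer $r\ge 2$ and reals $a,b\ge 0$, not both zero. In $\HSBM(n,r,a,b)$, the vertices $1,\ldots,n$ carry independent uniform labels $X_u\in\{\pm 1\}$. Given the labels, the $r$-sets of vertices become hyperedges independently, with probability $a/\binom{n}{r-1}$ for monochromatic sets and $b/\binom{n}{r-1}$ for the others. The limiting expected degree and the signal strength are
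\begin{align} \label{eqn:params}
  d=\frac{a+(2^{r-1}-1)b}{2^{r-1}},\qquad
  \lambda=\frac{a-b}{2^{r-1}d}\in\left[-\frac1{2^{r-1}-1},1\right].
\end{align}
The model is assortative if $\lambda>0$. \emph{Weak recovery} is possible if, for some $\epsilon>0$, some estimator $\widehat X\in\{\pm1\}^n$ computed from the hypergraph satisfies $|\sum_u X_u\widehat X_u|\ge\epsilon n$ with probability tending to $1$. No bound is placed on its running time.

The Kesten-Stigum (KS) threshold, named after \cite{KS66}, is the curve $(r-1)d\lambda^2=1$. For graphs it is the weak recovery threshold \cite{Mas14,MNS15,MNS18}, and \cite{ACKZ15} predicted a transition there for hypergraphs too. Efficient algorithms succeed above the curve \cite{PZ21,SZ22}, so KS is called \emph{tight} when every estimator fails at and below it. Gu and Polyanskiy \cite{GP23} obtained the first tightness results for $r\ge3$. The main theorem of Gu and Pandey \cite[Theorem 1]{GP24} is tightness for $r\le 6$ and large $d$. They also showed that tightness fails for $r\ge7$ and large $d$, and for $r=5,6$ and sufficiently negative $\lambda$. More recently, Gu \cite{Gu26} covered further parameters by a computer-assisted argument, which does not reach large $d$ when $r=6$. Table~\ref{tab:known} lists these ranges.

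Our contribution is a short proof of the theorem of Gu and Pandey, in a stronger form.

\begin{theorem}[Tightness of KS for $r\le 6$, HSBM] \label{thm:hsbm}
  Let $2\le r\le 6$ and $(r-1)d\lambda^2\le 1$. If $d\ge 10^8$, or more generally if $\lambda\ge-10^{-4}$, then weak recovery is impossible for $\HSBM(n,r,a,b)$.
\end{theorem}

In particular, KS is tight for all assortative models with $r\le6$. For $r=6$ this closes the gap between the small values of $\lambda$ treated in \cite{GP24} and the range $\lambda\ge\frac1{46}$ of \cite{Gu26}. The constants are chosen to keep the arithmetic easy.

\begin{table}[ht]
  \centering
  \begin{tabular}{|c|c|c|c|} \hline
    & $r=3,4$ & $r=5$ & $r=6$ \\ \hline
    \cite{GP23} & $\lambda\ge0$ & $\lambda\ge 1/7$ & $\lambda\ge 11/75$ \\
    \cite{GP24} & $|\lambda|$ small & $|\lambda|$ small & $|\lambda|$ small \\
    \cite{Gu26} & all $\lambda$ & $\lambda\ge-1/18$ & $\lambda\ge 1/46$ \\
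    Theorem~\ref{thm:hsbm} & $\lambda\ge-10^{-4}$ & $\lambda\ge-10^{-4}$ & $\lambda\ge-10^{-4}$ \\ \hline
  \end{tabular}
  \caption{Ranges in which $(r-1)d\lambda^2\le1$ is shown to rule out weak recovery.}
  \label{tab:known}
\end{table}

\subsection{Reconstruction on hypertrees}
Near a typical vertex, the HSBM looks like the broadcasting on hypertrees (BOHT) model. Let $D$ be a distribution on $\bZ_{\ge0}$ with finite mean $d$, and let $\lambda$ lie in the interval in Eq.~\eqref{eqn:params}. The model $\BOHT(r,\lambda,D)$ starts from a root $\rho$ with a uniform label $\sigma_\rho\in\{\pm1\}$. Each vertex $u$ independently spawns $N\sim D$ hyperedges, each containing $u$ and $r-1$ new vertices. Independently for each hyperedge, the labels of the new vertices are drawn from
\begin{align} \label{eqn:B}
  B_{r,\lambda}(y\mid\sigma_u)=\frac{1-\lambda}{2^{r-1}}+\lambda\,\mathbf 1\{y_1=\cdots=y_{r-1}=\sigma_u\},\qquad y\in\{\pm1\}^{r-1}.
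\end{align}
Let $Y_k$ consist of the hypertree down to depth $k$ and the labels at depth exactly $k$. \emph{Reconstruction is impossible} if the mutual information $I(\sigma_\rho;Y_k)$ tends to $0$ as $k\to\infty$. For $r=2$ this is the Ising model on a tree, whose threshold was found in \cite{BRZ95,EKPS00}.

\begin{theorem}[Tightness of KS for $r\le6$, BOHT] \label{thm:boht}
  Let $2\le r\le 6$, let $D$ have finite mean $d$, and suppose $(r-1)d\lambda^2\le1$. Reconstruction is impossible for $\BOHT(r,\lambda,D)$ in each of the following cases.
  \begin{enumerate}[label=(\roman*)]
    \item \label{item:large} $d\ge10^8$.
    \item \label{item:pois} $D=\Pois(d)$ and $\lambda\ge-10^{-4}$.
  \end{enumerate}
\end{theorem}

Case~\ref{item:large} contains \cite[Theorem 5]{GP24}, which concerns regular and Poisson hypertrees. Theorem~\ref{thm:hsbm} follows from case~\ref{item:pois} by the standard reduction below, which \cite{GP24} and \cite{Gu26} also quote. It holds for all parameters and originates in \cite{MNS15}.

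\begin{proposition}[{\cite[Theorem 5.15]{Gu23}; see also \cite{GP23}}] \label{prop:reduction}
  Let $d$ and $\lambda$ be given by Eq.~\eqref{eqn:params}. Non-reconstruction for $\BOHT(r,\lambda,\Pois(d))$ implies impossibility of weak recovery for $\HSBM(n,r,a,b)$.
\end{proposition}

We now outline the proof of Theorem~\ref{thm:boht}. Let $\theta_k=\bE[\sigma_\rho\mid Y_k]$. We follow two measures of information at once, the $\chi^2$-capacity $x_k=\bE\theta_k^2$ and the symmetric Kullback-Leibler (SKL) capacity $s_k=\bE[\theta_k\artanh\theta_k]$. Both decrease, say to $x$ and $s$. Throughout the paper,
\begin{align} \label{eqn:p-h}
  p(x)=x+2x^3+\frac{x^5}5,\qquad h(s)=\frac{e^{-s/2}}{\sqrt{1+s}}.
\end{align}
Suppose first that $D$ is Poisson and $0\le\lambda<1$.

The first inequality concerns a single hyperedge. Its SKL capacity divided by $\lambda^2$ is convex in $\lambda$, and can be computed exactly at $\lambda=0$ and $\lambda=1$. This gives $s_{k+1}\le(1-\lambda)p(x_k)+\lambda s_k$. In the limit $\lambda$ cancels, leaving
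\[ s\le p(x). \]

The second inequality concerns a single vertex. The mean squared error $1-x_k$ is at least a Gaussian average of the Hellinger transform, and this transform is multiplicative over the hyperedges at the root. The result is
\[ 1-x\ge h(s). \]

Together they give $1-x\ge h(p(x))$, which is false for every $x\in(0,1]$. Both inequalities are exact to first order at $0$, so the critical case needs no separate treatment. Negative $\lambda$ and non-Poisson $D$ introduce errors of order $|\lambda|x^2$ and $x^2/d$, and the final comparison has a margin of order $x^2$ to absorb them.

Additivity of SKL information was brought to reconstruction by K\"ulske and Formentin \cite{KF09}, and to hypertrees by \cite{GP23}. The division into a hyperedge step and a vertex step, and the polynomial $p$, already appear in \cite{GP24}. The closest argument in spirit is that of \cite{Gu26}, where a non-asymptotic gain at the vertex pays for a loss at the hyperedge. The new ingredients here are the two inequalities that link $x$ and $s$.

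\subsection{Organization}
Section~\ref{sec:boht} proves the two inequalities and deduces Theorem~\ref{thm:boht}. Section~\ref{sec:scalar} verifies the comparison between $1-x$ and $h(p(x))$. Section~\ref{sec:discuss} relates the proof to earlier methods and lists open questions.

\section{Reconstruction on hypertrees} \label{sec:boht}
From now on $m=r-1\in\{1,\ldots,5\}$.

\subsection{Preliminaries} \label{sec:prelim}
A binary memoryless symmetric (BMS) channel $P$ is, for our purposes, a pair of distributions $P_+,P_-$ on a countable set that are exchanged by an involution of that set. Put
\begin{align}
  \mu_P=\frac{P_++P_-}2,\qquad \theta_P=\frac{P_+-P_-}{P_++P_-},\qquad\text{so that}\quad P_\pm=(1\pm\theta_P)\mu_P.
\end{align}
We always regard $\theta_P$ as a random variable under $\mu_P$. Its law is then symmetric about $0$. Define
\begin{align}
  \Cchi(P)&=\bE\theta_P^2,\\
  \Cskl(P)&=\bE[\theta_P\artanh\theta_P]=\frac14\sum_y(P_+(y)-P_-(y))\log\frac{P_+(y)}{P_-(y)}. \label{eqn:skl}
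\end{align}
Both are $f$-divergences between $P_+$ and $P_-$, so processing the output cannot increase them. If $\Cskl(P)<\infty$, then $|\theta_P|<1$ almost surely. For a uniform input, the mutual information across $P$ equals $\bE[(1+\theta_P)\log(1+\theta_P)]$, which is at most $\Cchi(P)$ because $\log(1+z)\le z$.

We need two operations. First, $Q^{\star N}$ is the channel $(Q_+^{\otimes N},Q_-^{\otimes N})$, and $Q^{\star D}$ is the channel that draws $N\sim D$ and reports $N$ along with the output of $Q^{\star N}$. Kullback-Leibler divergence is additive over products, so
\begin{align} \label{eqn:additive}
  \Cskl(Q^{\star N})=N\Cskl(Q),\qquad \Cskl(Q^{\star D})=d\,\Cskl(Q).
\end{align}
Second, $H_\lambda(P)$ is the channel that applies $B_{r,\lambda}$ and then observes each of the $m$ labels through an independent copy of $P$. By Eq.~\eqref{eqn:B}, for either sign of $\lambda$,
\begin{align} \label{eqn:H}
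  H_\lambda(P)_\pm=(1-\lambda)\mu_P^{\otimes m}+\lambda P_\pm^{\otimes m}.
\end{align}
Both operations preserve the class of BMS channels.

Let $M_k$ be the channel $\sigma_\rho\mapsto Y_k$. Then $M_0$ is noiseless, and splitting the hypertree at its root gives the belief propagation recursion
\begin{align} \label{eqn:bp}
  M_{k+1}=H_\lambda(M_k)^{\star D}.
\end{align}

\subsection{The hyperedge step} \label{sec:edge}

\begin{lemma}[Hyperedge inequality] \label{lem:edge}
  Let $-\frac1{63}\le\lambda\le1$, and let $P$ be a BMS channel with $x=\Cchi(P)$ and $s=\Cskl(P)<\infty$. Then
  \begin{align}
    \Cskl(H_\lambda(P))\le m\lambda^2\Big((1-|\lambda|)\,p(x)+|\lambda|\,s+48(|\lambda|-\lambda)\,x^2\Big).
  \end{align}
\end{lemma}
\begin{proof}
  Let $\theta_1,\ldots,\theta_m$ be independent copies of $\theta_P$, and let $\tau$ be an independent uniform point of $[0,1]$. Set
  \begin{align}
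    \alpha_\pm=\prod_{i=1}^m(1\pm\theta_i),\qquad V=\frac{\alpha_+-\alpha_-}2,\qquad W=\tau\alpha_++(1-\tau)\alpha_-.
  \end{align}
  Almost surely $\alpha_\pm$ and $W$ lie in $(0,32]$. By Eq.~\eqref{eqn:H}, the distributions $H_\lambda(P)_\pm$ have the positive densities $1-\lambda+\lambda\alpha_\pm$ with respect to $\mu_P^{\otimes m}$. Inserting the identity $(u-v)\log\frac uv=\int_0^1\frac{(u-v)^2}{tu+(1-t)v}\,dt$ into Eq.~\eqref{eqn:skl} gives
  \begin{align} \label{eqn:skl-rep}
    \Cskl(H_\lambda(P))=\lambda^2\,\bE\frac{V^2}{1-\lambda+\lambda W}.
  \end{align}

  We have $1-\lambda+\lambda W\ge|\lambda|W$. This is clear for $\lambda\ge0$, and for $\lambda<0$ the difference is at least $1-63|\lambda|$. Hence
  \begin{align}
    \frac1{1-\lambda+\lambda W}
    &=1-\lambda(W-1)+\frac{\lambda^2(W-1)^2}{1-\lambda+\lambda W} \nonumber\\
    &\le1-\lambda(W-1)+|\lambda|\frac{(W-1)^2}{W}
    =(1-|\lambda|)+\frac{|\lambda|}W+(|\lambda|-\lambda)(W-1).
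  \end{align}
  In view of Eq.~\eqref{eqn:skl-rep}, it remains to show that
  \begin{align} \label{eqn:three}
    \bE[V^2/W]=ms,\qquad \bE V^2\le m\,p(x),\qquad \bE[V^2(W-1)]\le48mx^2.
  \end{align}

  The first claim is Eq.~\eqref{eqn:skl-rep} at $\lambda=1$ together with Eq.~\eqref{eqn:additive}, since $H_1(P)=P^{\star m}$. For the other two, the odd moments of $\theta_i$ vanish, so
  \begin{align}
    \bE\alpha_\pm^2=(1+x)^m,\qquad \bE\alpha_\pm^3=(1+3x)^m,\qquad \bE[\alpha_+\alpha_-]=\bE[\alpha_\pm^2\alpha_\mp]=(1-x)^m.
  \end{align}
  Averaging over $\tau$ replaces $W$ by $(\alpha_++\alpha_-)/2$. Therefore
  \begin{align}
    \bE V^2&=\frac{(1+x)^m-(1-x)^m}2=\sum_{j\text{ odd}}\binom mjx^j,\\
    \bE[V^2(W-1)]&=\frac{(1+3x)^m-(1-x)^m}4-\bE V^2=\sum_{j\ge2}\frac{3^j+(-1)^j-2}4\binom mjx^j.
  \end{align}
  All coefficients are non-negative, and $\frac1m\binom mj=\frac1j\binom{m-1}{j-1}$ is non-decreasing in $m$. After division by $m$, the two sums are thus at most their values for $m=5$. These are $p(x)$ and $4x^2+12x^3+20x^4+12x^5\le48x^2$, which proves Eq.~\eqref{eqn:three}.
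\end{proof}

\subsection{The vertex step} \label{sec:vertex}

\begin{lemma}[Vertex inequality] \label{lem:vertex}
  Let $D$ have mean $d\in(0,\infty)$. Put $\eta=0$ if $D$ is Poisson, and $\eta=\frac3{4d}$ otherwise. Let $Q$ be a BMS channel with $\Cskl(Q)<\infty$, and let $R=Q^{\star D}$, $x=\Cchi(R)$ and $s=\Cskl(R)$. Then
  \begin{align}
    1-x\ge h(s)-\eta s^2.
  \end{align}
\end{lemma}
\begin{proof}
  For a BMS channel $P$ of finite SKL capacity, let $\ell_P=\artanh\theta_P$, so that $P_\pm=e^{\pm\ell_P}\sech(\ell_P)\,\mu_P$. For $t\in\bR$, consider the Hellinger transform
  \begin{align} \label{eqn:psi}
    \psi_P(t)=\sum_{y:\,\mu_P(y)>0}P_+(y)^{\frac{1+it}2}P_-(y)^{\frac{1-it}2}=\bE\left[\cos(t\ell_P)\sech\ell_P\right].
  \end{align}
  The second equality uses the symmetry of $\ell_P$, and shows that $\psi_P(t)\in[-1,1]$. The sum factorizes over product measures, so $\psi_R(t)=\bE_{N\sim D}\,\psi_Q(t)^N$.

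  Let $Z\sim\cN(0,1)$. For real $\ell$ we have $\sech\ell\ge e^{-\ell^2/2}=\bE\cos(Z\ell)$. Consequently
  \begin{align} \label{eqn:mmse}
    1-x=\bE\sech^2\ell_R\ge\bE\left[e^{-\ell_R^2/2}\sech\ell_R\right]=\bE\,\psi_R(Z).
  \end{align}

  To bound $\psi_R(t)$ from below, fix $t$ and put $u=1-\psi_Q(t)\in[0,2]$ and $v=\frac12(1+t^2)s$. Comparing power series gives $\cosh\ell-1\le\frac12\ell\sinh\ell$. Also $1-\cos(t\ell)\le\frac12t^2\ell^2\le\frac12t^2\ell\sinh\ell$. By these two bounds and Eq.~\eqref{eqn:additive},
  \begin{align}
    u=\bE\,\frac{\cosh\ell_Q-\cos(t\ell_Q)}{\cosh\ell_Q}\le\frac{1+t^2}2\,\bE[\ell_Q\tanh\ell_Q]=\frac{1+t^2}2\,\Cskl(Q)=\frac vd.
  \end{align}
  If $D$ is Poisson, then $\psi_R(t)=e^{-du}\ge e^{-v}$. For general $D$, note that $1-u$ and $e^{-u}$ lie in $[-1,1]$ and differ by at most $u^2/2$. Their $N$-th powers therefore differ by at most $Nu^2/2$, and Jensen's inequality gives
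  \begin{align}
    \psi_R(t)=\bE(1-u)^N\ge\bE e^{-Nu}-\frac{du^2}2\ge e^{-du}-\frac{du^2}2\ge e^{-v}-\frac{v^2}{2d}.
  \end{align}
  Now take $t=Z$ and use Eq.~\eqref{eqn:mmse}. The lemma follows because $\bE e^{-(1+Z^2)s/2}=h(s)$ and $\bE(1+Z^2)^2=6$.
\end{proof}

\subsection{Finishing the proof} \label{sec:finish}
The last ingredient is an inequality in one variable, checked in Section~\ref{sec:scalar}.

\begin{lemma} \label{lem:scalar}
  For $0\le x\le1$ we have $1-x\le e^{-x^2/60}\,h(p(x))$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:boht}]
  We may assume $d>0$. In case~\ref{item:large}, the hypothesis $md\lambda^2\le1$ gives $|\lambda|\le10^{-4}$. So in both cases $\lambda\ge-10^{-4}$, and the constant of Lemma~\ref{lem:vertex} satisfies $\eta\le10^{-8}$. If $\lambda=1$, then $D$ is Poisson with $md\le1$. The hypertree is then almost surely finite, and reconstruction is impossible. Assume $\lambda<1$.

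  Let $x_k=\Cchi(M_k)$ and $s_k=\Cskl(M_k)$. One can sample $Y_{k+1}$ from $Y_k$ by growing one more level, so both sequences are non-increasing. Every entry of $B_{r,\lambda}$ is positive, so $s_1=d\,\Cskl(B_{r,\lambda})<\infty$. Call the limits $x$ and $s$. Since $I(\sigma_\rho;Y_k)\le x_k$, it suffices to prove $x=0$.

  By Eqs.~\eqref{eqn:additive} and \eqref{eqn:bp}, Lemma~\ref{lem:edge}, and $md\lambda^2\le1$, for $k\ge1$ we have
  \begin{align}
    s_{k+1}\le(1-|\lambda|)\,p(x_k)+|\lambda|\,s_k+48(|\lambda|-\lambda)\,x_k^2.
  \end{align}
  Letting $k\to\infty$ and rearranging, we get
  \begin{align} \label{eqn:s-upper}
    s\le p(x)+\frac{48(|\lambda|-\lambda)}{1-|\lambda|}\,x^2\le p(x)+\frac{x^2}{100}.
  \end{align}
  The derivative of $-\log h$ lies in $(0,1]$ on $[0,\infty)$, so Eq.~\eqref{eqn:s-upper} implies $h(p(x))\le e^{x^2/100}h(s)$. Apply Lemma~\ref{lem:vertex} to $Q=H_\lambda(M_k)$, let $k\to\infty$, and then apply Lemma~\ref{lem:scalar}. As $\frac1{60}-\frac1{100}=\frac1{150}$, this gives
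  \begin{align}
    h(s)-\eta s^2\le1-x\le e^{-x^2/150}\,h(s)\le\left(1-\frac{x^2}{300}\right)h(s).
  \end{align}
  Thus $h(s)\,x^2\le300\,\eta s^2$. Eq.~\eqref{eqn:s-upper} also gives $s\le4x\le4$, and hence $h(s)\ge h(4)>\frac1{20}$. We conclude that $x^2\le96000\,\eta\,x^2$. Since $\eta\le10^{-8}$, this forces $x=0$.
\end{proof}

\appendix

\section{Proof of the remaining lemma} \label{sec:scalar}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
  The case $x=1$ is trivial. Let $x<1$ and write $p=p(x)$. From $\log(1-x)\le-\sum_{j=1}^6x^j/j$ and $\log y\le y-1$, we get
  \begin{align}
    2\log\frac{1-x}{h(p)}
    &=\big[p+\log(1-x)\big]+\log\big[(1-x)(1+p)\big] \nonumber\\
    &\le\left[-\frac{x^2}2+\frac{5x^3}3-\frac{x^4}4-\frac{x^6}6\right]+\left[-x^2+2x^3-2x^4+\frac{x^5}5-\frac{x^6}5\right] \nonumber\\
    &=-\frac{x^2}{60}\left(90-220x+135x^2-12x^3+22x^4\right).
  \end{align}
  The quartic in parentheses equals
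  \begin{align}
    1+(2-x)^2+9(3-4x)^2+4(1-2x^2)^2+6x^2(1-x)^2,
  \end{align}
  which is at least $2$ on $[0,1]$. Hence $\log\frac{1-x}{h(p)}\le-\frac{x^2}{60}$.
\end{proof}

\section{Discussions} \label{sec:discuss}

\subsection{Methods for reconstruction on trees and hypertrees}
Contraction proofs such as \cite{KF09,GP23} follow one information measure and bound it linearly at each step. Lemma~\ref{lem:edge} instead bounds the new SKL capacity partly in terms of the old $\chi^2$-capacity. The latter is the smaller of the two measures, and Lemma~\ref{lem:vertex} says by how much.

The proof in \cite{GP24} follows Sly \cite{Sly11} and has two stages. A Gaussian approximation first shows that $x_k$ becomes small. The inequality it needs is verified in part by numerical integration at $901$ points. Because the approximation has an additive error, a second stage must drive $x_k$ to $0$. That stage expands the recursion for both $\bE\theta_k^2$ and $\bE\theta_k^4$, proves that eventually $\bE\theta_k^4=O(x_k^2)$, and then expands again to higher order. Our errors are proportional to $x^2$ on all of $[0,1]$, so one stage is enough. The second stage of \cite{GP24} does yield a robust non-reconstruction theorem for every $r$, which we neither use nor reprove.

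Gu \cite{Gu26} simplifies the second stage using $1-\Cchi(Q^{\star N})\ge(1-\Cchi(Q))^N$, and replaces the first by a certified computation. In some cases, including $r=3$ and assortative $r=5$, no computation is needed. However, for $r=6$ at the KS threshold with $d\to\infty$, that inequality gives only $1-x\ge e^{-p(x)}$. This does not exclude $x=\frac12$, because $p(\frac12)>\frac34>\log2$. Replacing $e^{-s}$ by the larger function $h(s)$ is what lets us handle $r=6$.

The tools in Lemma~\ref{lem:vertex} are classical. See \cite{LC86} for Hellinger transforms and Poisson approximation, and \cite{RU08} for Fourier transforms of log-likelihood ratios in density evolution. The Gaussian channel $\sigma\mapsto\sqrt s\,\sigma+Z$ has SKL capacity $s$ and transform $e^{-(1+t^2)s/2}$. For Poisson $D$, the bound $\psi_R(t)\ge e^{-(1+t^2)s/2}$ is therefore a one-sided comparison with that channel. It holds at every degree and takes the place of the central limit theorem.

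\subsection{Further directions}
\paragraph{Disassortative models}
For $r=6$, KS is tight when $\lambda\ge-10^{-4}$ by Theorem~\ref{thm:hsbm}, and is not tight when $\lambda<-0.02154$ by \cite{GP24}. Where tightness ends is unknown, as it is for $r=5$.

\paragraph{Regular hypertrees}
The term $\eta s^2$ in Lemma~\ref{lem:vertex} is the main obstacle to extending Theorem~\ref{thm:boht}\ref{item:pois} beyond Poisson offspring. It would be interesting to have an equally short proof for assortative regular hypertrees with $r=6$ and arbitrary degree.

\end{document}
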